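\documentclass[a4paper,11pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\pe}{\bm{p}_{\mathrm{e}}}
\newcommand{\ue}{u_{\mathrm{e}}}
\newcommand{\ve}{v_{\mathrm{e}}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{Local Universality of Symmetry Breaking between Long-Memory Reactive Learners in Iterated Prisoner's Dilemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Unequal relationships can develop between individuals of equal ability. Fujimoto and Kaneko found this in the iterated prisoner's dilemma, for two identical learners who react to each other's last action. Here we ask which relationships their learning rule can produce when the players react to each other's last $n$ actions. Fix any prisoner's dilemma with rational payoffs. Prescribe a polynomial flow with a twofold symmetry on a compact forward-invariant region, together with compatible polynomial outcome frequencies that pay both players more than mutual defection, all with rational coefficients. We prove that for every sufficiently large $n$, there is an open set of initial strategies from which learning converges exponentially to exact orbits of this flow, up to a change of time. The symmetry of the flow becomes the exchange of the players. Consequently, an arbitrarily small asymmetry can grow into any rational, individually rational payoff pair in the interior of the feasible set, and the direction of exploitation can follow the Lorenz attractor. The basins of the two directions of exploitation can also be intermingled, so that on an open set no finite precision suffices to predict the exploiter. The results are local: the memory is long, and the open sets may be small.
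\end{abstract}

\maketitle

\section{Introduction}
When one person persistently gains at the expense of another, we tend to look for a difference between them. Game theory lets us test whether such a difference is needed. Press and Dyson showed that a player who commits to a suitable strategy in the iterated prisoner's dilemma can extort an opponent who adapts \cite{Press2012}. In that setting, the roles are assigned beforehand.

Fujimoto and Kaneko removed this assignment \cite{Fujimoto2019}. Their two players have the same payoff matrix and the same reinforcement learning rule, and each conditions on the other's last action. They found stable exploitation in submodular games. Their simulations also showed that the identity of the exploiter can switch under small changes of the initial strategies. They pointed out that for learners with longer memories it was not known whether exploitation is stable or transient. This raises a general question: what can the relationship between two identical learners become, and how far can it be predicted?

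Later work extended the learning rule to players who also see their own actions \cite{Fujimoto2021,Fujimoto2023}. For such players, Ashkenazi-Golan \textit{et al.} proved a folk theorem of learning: with enough memory and patience, every feasible and strictly individually rational payoff is approximated by a locally attracting equilibrium \cite{Ashkenazi2024}. These equilibria are strict, so the limiting play is pure and learning comes to rest. The theorem does not describe how inequality starts from a symmetric state. For mixed play, a well-known obstruction is conservation of volume, which excludes asymptotically stable mixed equilibria in normal-form games \cite{Hofbauer1996,Flokas2020}. It also holds for actor--critic learning without exploration in stochastic games with an observed state \cite{Geng2026}.

Another line of research follows Smale's construction of arbitrary dynamics in competition models \cite{Smale1976}. Andrade, Frongillo, and Piliouras showed that replicator dynamics approximate any smooth flow for a finite time, and contain the Lorenz system \cite{Andrade2021}. There, the payoff matrix is built from the desired flow, and the two players hold identical strategies throughout. Hence neither can exploit the other.

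In this study, we fix the game and the learning rule of Ref.~\cite{Fujimoto2019}, and only lengthen the record of the opponent's actions. For rational payoffs and long enough memory, we prove that learning realizes every polynomial flow with rational coefficients and a twofold symmetry, on a compact forward-invariant region and up to a change of time. The realization is exact and attracts an open set of initial strategies. The payoffs along the flow can be prescribed as well, provided both exceed that of mutual defection. Since the symmetry is the exchange of the players, each way in which such a flow breaks its symmetry is a way in which exploitation emerges.

\section{Model}
We consider the prisoner's dilemma (PD) with payoffs $T>R>P>S$. Each player chooses C or D. For the outcomes CC, CD, DC, and DD, with player 1's action written first, player 1 receives $\bm r:=(R,S,T,P)$. For a vector $\bm p\in\mathbb R^4$, let $\bm p^\dagger$ be the vector with the two middle entries exchanged. Let $\Delta$ be the set of probability vectors with four positive entries, and put $\overline X:=1-X$. We do not assume submodularity, $T-R-P+S>0$.

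\subsection{Repeated game for fixed strategies}
A player's \emph{window} is the word $h\in\{\mathrm C,\mathrm D\}^n$ formed by the opponent's last $n$ actions. A reactive-$n$ strategy \cite{Glynatsi2024} gives a probability of cooperation for each window. We write it as $x=(x_h)$ for player 1 and $y=(y_h)$ for player 2. A pair $(x,y)$ is \emph{fully mixed} if all its entries lie in $(0,1)$.

The pair of windows is the state of a Markov chain. Suppose that this chain has a single recurrent class, as it does for every fully mixed pair. Then the four outcomes have well-defined long-run frequencies $\pe(x,y)$, and the payoffs are
\begin{equation}
\ue=\pe\cdot\bm r,\qquad \ve=\pe^\dagger\cdot\bm r .
\end{equation}
The eigenvalue $1$ of the transition matrix is simple at such a pair. Hence $\pe$ is a rational function that is smooth near the pair, even on the boundary of the strategy cube.

\subsection{Learning dynamics of strategies}
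The learning rule of Ref.~\cite{Fujimoto2019}, applied to each window, is
\begin{equation}
\dot x_h=x_h\overline{x_h}\,\frac{\partial \ue}{\partial x_h},\qquad
\dot y_h=y_h\overline{y_h}\,\frac{\partial \ve}{\partial y_h}.
\label{learn}
\end{equation}
The case $n=1$ is the original model. The equations commute with the exchange $(x,y)\mapsto(y,x)$. Players with identical initial strategies therefore keep equal payoffs forever.

\subsection{Intuitive interpretation of the model}
A reactive player does not see its own actions. If the opponent repeats a pattern for long enough, the player meets the same window many times and tosses the same coin each time. The opponent observes the tosses and can reward any function of them. The expected reward is then a polynomial in the bias of the coin. In particular, it can be strictly concave, which gives a restoring force on a mixed action.

This is the absent-mindedness of Piccione and Rubinstein \cite{Piccione1997}. Its connection with polynomials is known for games whose trees and payoffs can be designed freely \cite{Gimbert2020,Tewolde2024}. Here the game is given, so the strategies themselves must arrange the sampling and the rewards. They do so by using actions as messages, a device familiar from folk theorems with bounded memory \cite{Barlo2016}. Two difficulties remain. Each player can store information only in the other's behavior, and the whole arrangement must survive learning.

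\section{Analysis of learning dynamics}
\subsection{Realization of a prescribed flow}
Let $Q=[-\frac12,\frac12]^d$. A \emph{target} consists of the following data.
\begin{enumerate}
\item A diagonal $d\times d$ matrix $\sigma$ with entries $\pm1$.
\item A polynomial vector field $G$ with rational coefficients and $G(\sigma q)=\sigma G(q)$.
\item A compact set $K=\sigma K\subset\inte Q$, with nonempty interior, that is forward invariant under $G$.
\item A polynomial map $\bm p_0:Q\to\Delta$ with rational coefficients, such that $\bm p_0(\sigma q)=\bm p_0(q)^\dagger$, and $\bm p_0\cdot\bm r>P$ on $K$.
\end{enumerate}
Put $\rho(q)=\prod_i(\frac14-q_i^2)$. This is positive on $K$, so $\rho G$ and $G$ have the same oriented orbits there.

\begin{theorem}\label{main}
Fix a PD with rational payoffs and a target. For every sufficiently large $n$, there are windows $h_1,\dots,h_d$, an open exchange-invariant set $U$ of fully mixed pairs, and a surjective $C^1$ submersion
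\[
\Pi:U\to\inte K,\qquad \Pi(y,x)=\sigma\Pi(x,y),
\]
with the following property. Let $(x(t),y(t))$ solve Eq.~\eqref{learn} from a point of $U$, and let $\hat q(t)$ solve
\begin{equation}
\dot{\hat q}=\rho(\hat q)G(\hat q),\qquad \hat q(0)=\Pi(x(0),y(0)).
\end{equation}
Then the differences
\[
x_{h_i}(t)-\tfrac12-\hat q_i(t),\qquad
y_{h_i}(t)-\tfrac12-(\sigma\hat q(t))_i,\qquad
\pe(t)-\bm p_0(\hat q(t))
\]
tend to zero exponentially, and all other entries of the strategies converge. If $\sigma$ fixes a point of $\inte K$, then $U$ contains pairs with $x=y$.
\end{theorem}

The set $U$ is open in the whole space of dimension $2^{n+1}$, and every entry of both strategies is subject to learning. Because $\Pi$ is a submersion, preimages of null sets are null. Statements about almost every orbit of $G$ thus pass to almost every initial pair in $U$.

\subsection{Realization of a prescribed game}
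Theorem~\ref{main} rests on a result that involves no learning rule. For a compact interval $J\subset(0,1)$, let $P_J$ be the largest expected payoff of a single round in which the players cooperate independently with probabilities in $J$. As the right endpoint of $J$ tends to $0$, $P_J$ tends to $P$.

\begin{theorem}\label{game}
Let $\bm p:[0,1]^d\times[0,1]^d\to\Delta$ be a polynomial map with rational coefficients and $\bm p(\eta,\xi)=\bm p(\xi,\eta)^\dagger$. For every sufficiently large $n$, the windows can be divided into $d$ \emph{free} windows $h_1,\dots,h_d$, $O(n)$ \emph{scripted} windows with prescribed actions, and the remaining \emph{unused} windows, so that the following holds. Write $\xi_i=x_{h_i}$ and $\eta_i=y_{h_i}$. Let $w$ list both players' probabilities of the wrong action at scripted windows, and let $z$ list their entries at unused windows.

(a) If $w=0$ and all entries of $\xi,\eta,z$ lie in $(0,1)$, the chain has a single recurrent class and $\pe=\bm p(\xi,\eta)$.

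(b) Fix a PD, an interval $J$, and a compact set $\mathcal K\subset(0,1)^{2d}$ on which $\bm p\cdot\bm r$ and $\bm p^\dagger\cdot\bm r$ exceed $P_J$. There is $c>0$ such that, for all large $n$, the derivative of each player's payoff with respect to each of its own entries of $w$ is at most $-e^{cn}$, whenever $w=0$, $(\xi,\eta)\in\mathcal K$, and all entries of $z$ lie in $J$.
\end{theorem}

In other words, the iterated PD contains the polynomial game $\bm p$ exactly, and both players have a strict incentive to keep playing it. No punishment has to be programmed. A single wrong action can make the players lose their place in the script, and they then need an exponentially long time to find it again.

To obtain Theorem~\ref{main}, we choose a game in which each player gains by moving along the target flow, and loses by moving away from the mirror image of the opponent. Both proofs are given in the Supporting Information.

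\section{Symmetry breaking and basin structure}
Throughout this section the payoffs are rational. We call $(u^*,v^*)$ \emph{admissible} if it is a rational point in the interior of the convex hull of $(R,R)$, $(S,T)$, $(T,S)$, and $(P,P)$, and if $u^*>v^*>P$. The vectors in $\Delta$ with these payoffs form a nonempty open segment of a rational line, so we can choose a rational one, $\bm p^*$. All targets below have $\sigma_{11}=-1$ and
\begin{equation}
\bm p_0(q)=\frac{1+\theta(q_1)}2\,\bm p^*+\frac{1-\theta(q_1)}2\,\bm p^{*\dagger},\qquad \theta(q_1)=6q_1-32q_1^3 .
\label{readout}
\end{equation}
Here $\theta$ is odd, $|\theta|\le1$ on $[-\frac12,\frac12]$, and $\theta(\pm\frac14)=\pm1$. Thus Eq.~\eqref{readout} meets the fourth requirement on a target.

\subsection{Spontaneous emergence of exploitation}
\begin{corollary}\label{pitch}
Let $(u^*,v^*)$ be admissible. For all large $n$, there are an open set $U$ containing identical pairs and a $C^1$ hypersurface $\Sigma\subset U$ with the following property. From every point of $U\setminus\Sigma$, the strategies converge and the payoffs tend to $(u^*,v^*)$ or $(v^*,u^*)$.
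\end{corollary}
\begin{proof}
Take $d=1$, $G(q)=q(1-16q^2)$, $K=[-\frac13,\frac13]$, and $\Sigma=\Pi^{-1}(0)$. Every nonzero orbit tends to $\pm\frac14$.
\end{proof}

Identical pairs lie on $\Sigma$. Almost every small perturbation of them leads to the same finite payoff gap, however small the perturbation is. This holds also in games that are not submodular. For $(T,R,P,S)=(5,3,1,0)$, the most exploitative state of Ref.~\cite{Fujimoto2019} has payoffs $(13/4,7/6)$, whereas admissible pairs come arbitrarily close to $(13/3,1)$.

\subsection{Chaotic reversal of exploitation}
The Lorenz equations
\begin{equation}
\dot X=10(Y-X),\qquad \dot Y=28X-Y-XZ,\qquad \dot Z=XY-\tfrac83Z
\label{lorenz}
\end{equation}
have the symmetry $(X,Y,Z)\mapsto(-X,-Y,Z)$.

\begin{corollary}
For all large $n$, there is an open set containing identical pairs from which learning is asymptotic to solutions of Eq.~\eqref{lorenz}, up to a change of time. The gap $\ue-\ve$ is asymptotic to a function of $X$ that has the sign of $X$.
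\end{corollary}
\begin{proof}
The function $X^2+Y^2+(Z-38)^2$ has time derivative $-20X^2-2Y^2-\frac{16}3\{(Z-19)^2-19^2\}$. This is negative wherever the function is at least $100^2$. Let $K$ be the corresponding ball of radius $100$, in the coordinates $q=(X,Y,Z)/300$. By Eq.~\eqref{readout}, the limiting gap is $(u^*-v^*)\theta(X/300)$, which has the sign of $X$ for $|X|\le100$.
\end{proof}

Tucker proved that Eq.~\eqref{lorenz} has a strange attractor \cite{Tucker2002}. Since $\Pi$ is onto, learning converges to a copy of it from a nonempty open set. Its two wings are the two directions of exploitation.

\subsection{Intermingled basins of exploitation}
Two basins are \emph{intermingled} in an open set if both have positive measure in each of its nonempty open subsets \cite{Alexander1992,Kan1994}.

\begin{corollary}\label{mingle}
Let $(u^*,v^*)$ be admissible. For all large $n$, there is an open set $U$ containing identical pairs such that, from almost every point of $U$, the payoffs tend to $(u^*,v^*)$ or $(v^*,u^*)$. The basins of these two outcomes are intermingled in $U$.
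\end{corollary}

The target is an explicit nine-dimensional flow, given in the Supporting Information. In this region, permanent exploitation is almost certain and its size is known in advance. Nevertheless, no measurement of the initial strategies with finite precision determines who will be exploited. This conclusion concerns arbitrarily fine scales and infinite time, so it uses the exactness of Theorem~\ref{main}.

\subsection{Dependence on forgetting and errors}
The attracting sets above lie on the boundary $w=0$ and are neutral in the directions $z$. Weak forgetting removes both features. Given $z_0\in(0,1)$ and $\lambda>0$, consider
\begin{equation}
\dot x_h=x_h\overline{x_h}\left[\frac{\partial\ue}{\partial x_h}-\lambda(\logit x_h-\logit z_0)\right],
\label{forget}
\end{equation}
and the same for player 2, where $\logit x=\log(x/\overline x)$. For $z_0=\frac12$, the new term is the usual memory loss of coupled replicator equations \cite{Sato2003}.

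\begin{proposition}\label{robust}
Let a target satisfy $\bm p_0\cdot\bm r>P_{\{z_0\}}$ on $K$. Let $K_0\subset K$ be a compact domain with smooth boundary, along which $G$ points strictly inward. For all large $n$, and then all small $\lambda>0$, Eq.~\eqref{forget} points strictly inward on the boundary of a compact region of fully mixed pairs. In this region, the coordinates $q_i=\frac12\{(x_{h_i}-\frac12)+\sigma_{ii}(y_{h_i}-\frac12)\}$ satisfy
\[
q\in K_0,\qquad \dot q=\rho(q)G(q)+O(\lambda),\qquad \pe=\bm p_0(q)+O(\lambda).
\]
\end{proposition}

For example, take the target of Corollary~\ref{pitch} with $v^*>P_{\{z_0\}}$, and a short interval $K_0$ around $\frac14$. This gives a fully mixed, asymptotically stable set with payoffs close to $(u^*,v^*)$. Strict inward pointing survives small perturbations. The region therefore still traps learning when actions are executed with an error rate that is small enough, given $n$ and $\lambda$.

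\section{Summary and discussion}
We have shown that two identical reactive learners with long memory, in any PD with rational payoffs, reproduce every target flow from an open set of initial strategies. For this class of learners, exploitation can be stable, can reverse chaotically, or can be permanent with an unpredictable direction. Submodularity is not needed once the memory is long.

The mechanism is that each player ignores its own past. This lets the opponent sample a mixed action repeatedly and reward it nonlinearly. It is the same restriction of information that defines the model of Ref.~\cite{Fujimoto2019}.

The results describe what is possible, and do not estimate how likely it is from random initial strategies. The required memory is large. In the constructed sets, $O(n)$ entries must start near $0$ or $1$, although the entries at unused windows range over an interval independent of $n$. We do not claim that the limiting strategies are Nash equilibria, and errors are treated only together with forgetting. The shortest memory at which each phenomenon appears remains open.

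\newpage
\begin{flushleft}
\Large\textbf{Supporting Information}
\end{flushleft}

\section{Construction of the script}
This section and the next prove Theorem~\ref{game}. We first describe a random sequence of play, called the \emph{script}, and then show that reactive strategies produce it.

\subsection{Samples and parameters}
A \emph{batch} is an $m\times d$ array of letters C and D. It is \emph{drawn from} $\xi$ if its entries are independent and those in column $i$ equal C with probability $\xi_i$. For a batch $\alpha$, let $a_i$ be the number of C's in column $i$. In each monomial of $\bm p(\xi,\eta)$, make the replacement
\[
\xi_i^{\,e}\longmapsto\frac{a_i(a_i-1)\cdots(a_i-e+1)}{m(m-1)\cdots(m-e+1)},
\]
and treat $\eta$ in the same way with a second batch $\beta$. For $m\ge\deg\bm p$, this defines rational vectors $\bm b(\alpha,\beta)$, the Bernstein coefficients of $\bm p$. Their entries sum to one. For independent batches drawn from $\xi$ and $\eta$,
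\begin{equation}
\mathbb E\,\bm b(\alpha,\beta)=\bm p(\xi,\eta).
\label{bern}
\end{equation}
As $m\to\infty$, the displayed fraction differs from $(a_i/m)^e$ by a quantity that tends to zero uniformly. We can therefore fix $m\ge4$ so that all entries of all the vectors $\bm b(\alpha,\beta)$ are at least some $b_0>0$.

Put $k=m+2$ and $j_*=k+m+1$. Fix an integer $B\ge5k$ such that all $B\bm b(\alpha,\beta)$ are integer vectors and $(j_*+1)/B\le b_0/2$. These choices do not depend on $n$. Finally, put $\ell=\lfloor n/(k+1)\rfloor$, so that
\begin{equation}
(k+1)\ell\le n\le(k+1)\ell+k .
\label{length}
\end{equation}
From now on $n$, and hence $\ell$, is large.

\subsection{Episodes and frames}
Play is divided into \emph{episodes} of $B$ \emph{blocks}, each of $\ell$ rounds. The players take turns as the \emph{leader} of an episode, and the other player is the \emph{follower}. The leader draws a new batch $\alpha$, from $\xi$ if it is player 1 and from $\eta$ otherwise. We write $\beta$ for the batch of the previous episode, and $\omega=(\alpha,\beta)$.

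The word played by one player in one block is a \emph{frame}. The frames of an episode have the following names.
\begin{center}
\begin{tabular}{c|c|c}
block $j$ & leader & follower\\ \hline
$1$ & $[\mathrm L,1,\beta]$ & $[\mathrm F,1,\beta]$\\
$2,\dots,k+1$ & $[\mathrm L,j,\beta]$ & IDLE\\
$k+2,\dots,j_*-1$ & SAMPLE & IDLE\\
$j_*$ & SAMPLE & STOP\\
$j_*+1$ & $[\mathrm L,j]$ & $[\mathrm F,j,\omega]$\\
$j_*+2,\dots,B$ & $[\mathrm L,j,\omega]$ & $[\mathrm F,j,\omega]$
\end{tabular}
\end{center}
Frames with bracketed names are \emph{labelled}. Every frame has the form
\begin{equation}
\mathrm{DCD}\ \ \text{header}\ \ \mathrm{CC}\ \ \text{payload}\ \ \mathrm{CC}s_1\cdots\mathrm{CC}s_d\ \ \text{flag}\ \ \mathrm{CC}.
\label{frame}
\end{equation}
The parts are as follows.
\begin{itemize}
\item The header is a code word of fixed length for the name, with each letter written twice. IDLE and STOP share a header, and otherwise different names have different headers.
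\item The flag is DD in STOP and CC in every other frame.
\item The \emph{slots} $s_1,\dots,s_d$ of the $m$ SAMPLE frames hold the $m$ rows of $\alpha$. In every other frame they are all C.
\item The payload has length $\ell-\ell_0$, where $\ell_0$ does not depend on $n$. For $j\le j_*+1$ it consists of C's. For $j\ge j_*+2$ we call it \emph{adjustable}.
\end{itemize}

We now choose the adjustable payloads. List the outcomes with the leader's action first. The rounds of an episode outside the adjustable payloads are determined by $\omega$, and their number is at most $(j_*+1)\ell+B\ell_0\le b_0B\ell$. Subtracting their outcome counts from $B\ell\,\bm b(\omega)$ thus leaves a nonnegative integer vector. Its entries sum to the number of adjustable rounds. We fill these rounds with the remaining outcomes, in the order CC, CD, DD, DC. Each payload is then determined by the name of its frame and contains at most one run of D's.

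The outcome counts of the episode are now exactly $B\ell\,\bm b(\omega)$. By Eq.~\eqref{bern}, the mean frequencies seen from player 1 are $\bm p(\xi,\eta)$ when player 1 leads. When player 2 leads, they are $\bm p(\eta,\xi)^\dagger$, which is the same vector.

In Eq.~\eqref{frame}, every C except the second letter is adjacent to another C. Hence the \emph{marker} DCD occurs only at the beginning of a frame, and DCDCD never occurs.

\subsection{Implementation by reactive strategies}
A word is \emph{legal} if it occurs in a player's actions under the script, for some values of the batches. The legal words are the same for both players. There are $O(n)$ legal windows, since each is determined by its position in a cycle of two episodes and by at most three batches.

\begin{lemma}
There are distinct legal windows $h_1,\dots,h_d$ such that a player has window $h_i$ exactly when it is about to fill slot $i$ of a SAMPLE frame. Every other legal window determines the player's next action in the script.
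\end{lemma}
\begin{proof}
A legal window contains a marker, so it determines the position in the current block. By Eq.~\eqref{length}, it also contains the opponent's last $k$ complete frames. We check that these determine the name of the player's current frame.

Suppose that none of them is labelled. Since $m<k$, the player is the leader. If all $k$ are IDLE, the current frame is SAMPLE. Otherwise the last is STOP, and the current frame is $[\mathrm L,j_*+1]$.

Suppose that one of them is labelled. Its label and position give the player's role and the current block $j$. The required batches are also visible:
\begin{itemize}
\item For $j=1$, the opponent's last frame contains $\beta$.
\item For $2\le j\le k+1$, the leader sees $[\mathrm F,1,\beta]$.
\item For $j=j_*+1$ and $j_*+2$, we have $j-k\le m+3=k+1$. Hence the follower sees $[\mathrm L,k+1,\beta]$ and all $m$ SAMPLE frames.
\item In all other cases where $\omega$ is needed, the opponent's last frame contains it.
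\end{itemize}
The name and the position determine the next letter, except at the slots of SAMPLE frames.

Consider slot $i$ in a block $k+2\le j\le j_*$. The leader's window has three parts. The first is the end of the follower's frame in block $j-k-1$, which is IDLE or $[\mathrm F,1,\beta]$. By Eq.~\eqref{length}, this part starts at most $k$ positions before slot $i$, so it consists of C's. The second part is $k$ IDLE frames. The third is the beginning of an IDLE or STOP frame, and these agree before the flag. The window therefore depends only on $i$, and we call it $h_i$. Conversely, $h_i$ shows $k$ IDLE frames and the position of slot $i$, so it occurs nowhere else.
\end{proof}

We declare $h_1,\dots,h_d$ free, the other legal windows scripted, and the illegal windows unused. Let $\mathcal R$ be the set of states that occur in the script. Suppose that $w=0$ and $\xi,\eta\in(0,1)^d$. By the lemma, play that starts in $\mathcal R$ follows the script. Since new batches can take any values, $\mathcal R$ is a recurrent class. Its outcome frequencies are $\bm p(\xi,\eta)$.

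\section{Analysis of play outside the script}
Let $w=0$, and let all entries of $z$ lie in $[\epsilon,1-\epsilon]$ with $\epsilon>0$. A state is an \emph{alarm} if the last $n-9$ actions of some player form an illegal word. It is \emph{lost} if the last five actions of both players are DCDCD.

\begin{lemma}\label{off}
(i) From any state, the chain surely visits $\mathcal R$ or an alarm within $O(n)$ rounds.

(ii) If one player takes the wrong action at a scripted window in a state of $\mathcal R$, then the state after one further round is an alarm.

(iii) Ten rounds after an alarm, the state is lost with probability at least $\epsilon^{15}$.

(iv) From a lost state, $\mathcal R$ can be reached. The mean time until one of the two windows is legal is at least $e^{c_1n}$, where $c_1>0$ depends only on $\epsilon$.
\end{lemma}
\begin{proof}
(i) Suppose that no alarm occurs. From its first marker on, player 2 then plays a sequence of frames in which each adjacent pair also occurs in the script. Neither player plays $m+1$ consecutive SAMPLE frames, since these form an illegal word shorter than $n-9$.

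Player 2 cannot play $k+m+3$ consecutive IDLE frames either. Indeed, a window lies within the current block and the preceding $k+2$ blocks, and the script contains $k+m-1\ge k+3$ consecutive IDLE frames. During the last $m+1$ blocks of such a run, player 1 would therefore have legal windows and would play $m+1$ SAMPLE frames.

Every other allowed pair of frames moves forward in the table. Within $4B$ blocks, player 2 thus plays $[\mathrm F,j,\omega]$ for $j=j_*+1,\dots,B$, with a common $\omega$. For $j\ge j_*+k+3$, the windows of player 1 lie within this stretch, so player 1 plays $[\mathrm L,j,\omega]$. Since $B\ge5k\ge j_*+2k+4$, the last $k+2$ frames of both players agree with the script. The state is then in $\mathcal R$.

(ii) The deviator does not see its own action, so its next action follows the script. If the wrong letter is in the header or the flag, a doubled pair is broken after at most one further round. Otherwise, the wrong letter is at a position whose letter is fixed or is determined by the preceding header. In both cases, the letters of that block cannot begin a frame. The deviator's last $n-9$ actions include the marker of the preceding frame, which fixes the alignment. They are therefore illegal.

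(iii) Suppose that the last $n-9$ actions of player 1 are illegal. The next ten windows of player 2 are then unused. Player 2 plays DCDCD in the first five rounds with probability at least $\epsilon^5$. This makes the next five windows of player 1 unused. In these five rounds, both play DCDCD with probability at least $\epsilon^{10}$.

(iv) If the state is lost at time $0$, both windows contain DCDCD at times $0,\dots,n-5$. Thus every choice of the next $n-4$ pairs of actions has positive probability. Every state whose two windows begin with CDCD can be reached in this way. Some such state is in $\mathcal R$, because frames end with C and begin with DCD.

Next, consider $N=\lfloor n/5\rfloor-1$ successive groups of five rounds. With probability at least $1-(1-\epsilon^{10})^N$, the state is lost again by time $n-5$, before either window is legal. By the strong Markov property, the mean number of visits to lost states before a window is legal is at least $(1-\epsilon^{10})^{-N}$.
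\end{proof}

\begin{proof}[Proof of Theorem~\ref{game}]
By parts (i), (iii), and (iv) of Lemma~\ref{off}, $\mathcal R$ can be reached from every state. This proves (a).

For (b), it suffices to treat player 1. All constants are independent of $n$ and uniform in $(\xi,\eta,z)$. Choose $\epsilon$ with $J\subset[\epsilon,1-\epsilon]$, and $\gamma>0$ with $\ue\ge P_J+\gamma$ on $\mathcal K$. Let $g_i$ be player 1's payoff in round $i$, and $s_i$ the state after that round. Since there is a single recurrent class, the equation
\begin{equation}
V(s)=\mathbb E_s[g_1-\ue+V(s_1)]
\label{poisson}
\end{equation}
has a solution, unique up to a constant. For any stopping time $\tau$ of finite mean,
\begin{equation}
V(s)=\mathbb E_s\Big[\sum_{i=1}^{\tau}(g_i-\ue)+V(s_\tau)\Big].
\label{stop}
\end{equation}

Normalize $V$ to have mean zero under the script's distribution at the end of an episode led by player 1. From any state of $\mathcal R$, this distribution is reached exactly within four episodes, once two new batches have been drawn. Hence $|V|=O(n)$ on $\mathcal R$.

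Let $V_{\rm lost}$ be the maximum of $V$ over lost states, and $V_{\rm all}$ its maximum over all states. By (i) and (iii), the mean time to reach $\mathcal R$ or a lost state is $O(n)$. Equation~\eqref{stop} gives, for a constant $A$,
\[
V_{\rm all}\le An+\max(V_{\rm lost},0).
\]
While both windows are unused, the expected payoff per round is at most $P_J$. Thus (iv) and Eq.~\eqref{stop} give
\[
V_{\rm lost}\le-\gamma e^{c_1n}+V_{\rm all}.
\]
For large $n$, these two inequalities force $V_{\rm lost}<0$. It follows that
\begin{equation}
V_{\rm all}\le An,\qquad V_{\rm lost}\le An-\gamma e^{c_1n}.
\label{values}
\end{equation}

Let $w_h$ be player 1's entry of $w$ at a scripted window $h$. Differentiating Eq.~\eqref{poisson} and averaging over the stationary distribution $\pi$ yields
\[
\frac{\partial\ue}{\partial w_h}=\sum_s\pi(s)\Big\{\mathbb E_s^{\rm wrong}[g_1+V(s_1)]-\mathbb E_s^{\rm right}[g_1+V(s_1)]\Big\}.
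\]
Here $s$ runs over the states of $\mathcal R$ in which player 1 has window $h$, and the superscript specifies player 1's next action. The right action keeps the state in $\mathcal R$, so the second expectation is $O(n)$. By (ii), (iii), and Eq.~\eqref{values}, the first is at most $O(n)-\epsilon^{15}\gamma e^{c_1n}$.

Finally, each state of $\mathcal R$ occurs at a given position in the cycle of $2B\ell$ rounds whenever at most three batches take given values. Hence $\pi(s)\ge c_2/n$ for some $c_2>0$. The sum is nonempty, so (b) holds for any $c\in(0,c_1)$.
\end{proof}

\section{Derivation of the prescribed flow}
We now prove Theorem~\ref{main}. Let $f$ be a smooth, compactly supported vector field that equals $\rho G$ on $Q$. Let $\varphi_t$ be its flow, and let $L\ge1$ bound the norm of its derivative. Gronwall's inequality gives
\begin{equation}
\|\partial\varphi_t\|\le e^{L|t|},\qquad \|\partial^2\varphi_t\|=O(e^{2L|t|}).
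\label{flowbound}
\end{equation}

\subsection{Choice of the polynomial game}
We use the coordinates
\[
a=\xi-\tfrac12\bm 1,\qquad b=\sigma(\eta-\tfrac12\bm 1),\qquad q=\tfrac12(a+b),\qquad \delta=a-b .
\]
The exchange of players becomes $(a,b)\mapsto(\sigma b,\sigma a)$. For a game with payoffs $u=\bm p\cdot\bm r$ and $v=\bm p^\dagger\cdot\bm r$, Eq.~\eqref{learn} for the free entries reads
\begin{equation}
\dot a=\Omega(a)\nabla_a u,\qquad \dot b=\Omega(b)\nabla_b v,\qquad \Omega(a):=\mathrm{diag}(\tfrac14-a_i^2).
\label{reduced}
\end{equation}

\begin{lemma}\label{design}
There is a map $\bm p$ as in Theorem~\ref{game} with the following properties. On $\delta=0$, it equals $\bm p_0(q)$, and Eq.~\eqref{reduced} gives $\dot\delta=0$ and $\dot q=f(q)$. The linearized equation $\dot\delta=\Lambda_\delta(q)\delta$ satisfies $\delta\cdot\Lambda_\delta(q)\delta\le-5L|\delta|^2$ for $q\in K$.
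\end{lemma}
\begin{proof}
Since $T\ne S$ and $R\ne P$, the vectors $\bm 1,\bm r,\bm r^\dagger$ are linearly independent. They are rational, so there is $\bm e\in\mathbb Q^4$ with $\bm e\cdot\bm 1=\bm e\cdot\bm r^\dagger=0$ and $\bm e\cdot\bm r=1$. Put
\[
\Psi=\bm p_0\cdot\bm r,\qquad F_i(q)=G_i(q)\prod_{j\ne i}(\tfrac14-q_j^2),\qquad \chi=(1-|\delta|^2/d)^M .
\]
Then $\Omega F=\rho G$ and $F(\sigma q)=\sigma F(q)$. For a rational $c_0>0$ and a positive integer $M$, define
\begin{align*}
H(a,b)&=\chi\,\delta\cdot\{F(b)-\tfrac12\nabla\Psi(b)\}-c_0(1-\chi),\\
\bm p(a,b)&=\bm p_0(q)+H(a,b)\,\bm e+H(\sigma b,\sigma a)\,\bm e^\dagger .
\end{align*}
This polynomial has rational coefficients and the required symmetry, and its entries sum to one. On $Q\times Q$, we have $0\le\chi\le1$, and $\chi|\delta|\to0$ uniformly as $M\to\infty$. We can thus fix $c_0$ so small that $\bm p$ takes values in $\Delta$ for all large $M$.

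The payoffs are $u(a,b)=\Psi(q)+H(a,b)$ and $v(a,b)=u(\sigma b,\sigma a)$. On $\delta=0$, we have $\bm p=\bm p_0(q)$, $\nabla_au=F(q)$, and $\nabla_bv=\sigma F(\sigma q)=F(q)$. Hence $\dot a=\dot b=f(q)$ there.

Up to second order in $\delta$, the only dependence of $u$ and $v$ on $M$ is the term $-(c_0M/d)|\delta|^2$. Therefore
\[
\Lambda_\delta(q)=\Lambda_0(q)-\frac{4c_0M}{d}\,\Omega(q),
\]
where $\Lambda_0$ does not depend on $M$. Since $\Omega$ is uniformly positive on $K$, a large $M$ gives the claim.
\end{proof}

\subsection{Convergence to exact orbits}
The remaining step is an argument for asymptotic phase of the usual type \cite{Fenichel1974}, which we give in full.

Choose a nondegenerate interval $J$ with $P_J<\min_K\Psi$. Apply Theorem~\ref{game} to the game of Lemma~\ref{design}, with $\mathcal K=\{\delta=0,\ q\in K\}$. Player 2's payoff there is $\Psi(\sigma q)$, which also exceeds $P_J$. Fix any large $n$ with $e^{cn}\ge5L$. From now on, constants may depend on $n$. Let $Z$ be the box in which all entries of $z$ lie in $J$, and put $\nu=(\delta,A_0w)$ with a large constant $A_0$.

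The vector field \eqref{learn} is smooth in a Euclidean neighborhood of $\{(q,z)\in K\times Z,\ \nu=0\}$. On $w=0$, the payoffs do not depend on $z$. Thus $\dot z=0$, $\dot w=0$, and Eq.~\eqref{reduced} holds there. We can therefore write
\begin{equation}
\dot q=f(q)+E_1\nu,\qquad \dot z=E_2\nu,\qquad \dot\nu=\Lambda\nu,
\label{normal}
\end{equation}
with smooth matrix functions $E_1,E_2,\Lambda$.

At $\nu=0$, the matrix $\Lambda$ is block triangular. One diagonal block is $\Lambda_\delta$. The other is a diagonal matrix with entries at most $-5L$, by Theorem~\ref{game}(b). The off-diagonal block is $O(1/A_0)$. For large $A_0$ and small $r_0>0$, we thus have
\begin{equation}
\nu'\cdot\Lambda\nu'\le-4L|\nu'|^2\quad\text{for all }\nu',\quad\text{whenever }(q,z)\in K\times Z,\ |\nu|\le r_0 .
\label{contract}
\end{equation}

\emph{Definition of $\Pi$.} Let $|\nu(0)|<r_0$. As long as $(q,z)\in K\times Z$, Eq.~\eqref{contract} gives $|\nu(t)|\le|\nu(0)|e^{-4Lt}$. Put $\Pi_t=\varphi_{-t}(q(t))$. Then
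\begin{equation}
\dot\Pi_t=\partial\varphi_{-t}(q(t))\,E_1\nu(t)=O(|\nu(0)|e^{-3Lt}).
\label{phase}
\end{equation}
Hence $(\Pi_t,z(t))$ moves a total distance of at most $A_1|\nu(0)|$, for a constant $A_1$.

Let $U_0$ be the open set on which $|\nu|<r_0$ and the distance from $(q,z)$ to the complement of $K\times Z$ exceeds $A_1|\nu|$. Starting from $U_0$, the point $(\Pi_t,z(t))$ stays in the interior of $K\times Z$. For $t\ge0$, the diffeomorphism $\varphi_t$ maps $K$ into $K$, and hence $\inte K$ into $\inte K$. Thus $(q(t),z(t))$ never reaches the boundary, and the estimates hold for all $t\ge0$.

It follows that $z(t)$ converges and that $\Pi:=\lim_{t\to\infty}\Pi_t$ exists in $\inte K$. Moreover,
\[
|q(t)-\varphi_t(\Pi)|\le e^{Lt}|\Pi_t-\Pi|=O(e^{-2Lt}).
\]
Together with the decay of $\nu$ and the relation $\pe=\bm p_0(q)+O(|\nu|)$, this proves the convergence statements of Theorem~\ref{main}.

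\emph{Smoothness of $\Pi$.} Let $Y(t)$ and $W(t)$ be the derivatives of $(q(t),z(t))$ and $\nu(t)$ with respect to one initial coordinate. Equations~\eqref{normal} and \eqref{contract} give, for a constant $A$,
\[
\frac{d|Y|}{dt}\le(L+A|\nu|)|Y|+A|W|,\qquad
\frac{d|W|}{dt}\le(-4L+A|\nu|)|W|+A|\nu||Y| .
\]
The quantity $|Y|+A|W|/(4L)$ therefore has growth rate at most $L+O(|\nu|)$. Since $|\nu|$ is integrable, $|Y|=O(e^{Lt})$. The second inequality then gives $|W|=O(e^{-3Lt})$.

By Eq.~\eqref{flowbound}, the derivative of Eq.~\eqref{phase} with respect to the initial coordinate is
\[
O(e^{2Lt}e^{Lt}e^{-4Lt})+O(e^{Lt}e^{-3Lt})=O(e^{-Lt}),
\]
uniformly on $U_0$. Thus $\Pi_t$ converges in $C^1$.

\emph{Choice of $U$.} On $\nu=0$ we have $\Pi=q$. The open set $U_1\subset U_0$ on which $\Pi$ is a submersion therefore contains all points with $\nu=0$ and $(q,z)\in\inte(K\times Z)$. Let $U$ consist of the fully mixed pairs that lie both in $U_1$ and in its image under the exchange of players.

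By the implicit function theorem, each value of $\Pi$ taken at $\nu=0$ is also taken nearby with all entries of $w$ positive. Hence $\Pi(U)=\inte K$. The exchange maps solutions to solutions and $q$ to $\sigma q$, and $\varphi_t$ commutes with $\sigma$ on $K$ for $t\ge0$. Hence $\Pi(y,x)=\sigma\Pi(x,y)$. Finally, suppose that $q=\sigma q\in\inte K$. Take $\delta=0$, and give both players the same entries of $z$ in $\inte J$ and the same small positive entries of $w$. This is a point of $U$ with $x=y$, and Theorem~\ref{main} is proved. \qed

\section{A target with intermingled basins}
We prove Corollary~\ref{mingle}. Consider real variables $s,r,\gamma,\mu,\varepsilon$ and complex variables $\kappa,\zeta$ in the compact set
\[
|s|,|r|,|\kappa|,|\zeta|\le1,\qquad 0\le\gamma,\mu,\varepsilon\le1 .
\]
In its interior, let
\begin{equation}
\begin{gathered}
\dot\gamma=0,\qquad \dot\mu=-\mu,\qquad \dot\varepsilon=-\varepsilon/\mu,\qquad
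\dot\kappa=i\kappa,\qquad \dot\zeta=i\gamma(\operatorname{Im}\kappa)^2\zeta,\\
\dot r=(1-r^2)\psi,\qquad \dot s=(1-s^2)r,\qquad
\psi:=\frac{\varepsilon^4\operatorname{Re}\kappa}{\varepsilon^6+(\operatorname{Im}\zeta)^2}.
\end{gathered}
\label{nine}
\end{equation}
Multiplying the vector field by $\mu\{\varepsilon^6+(\operatorname{Im}\zeta)^2\}$ makes it polynomial with integer coefficients. The multiplier is bounded and is positive in the interior, so the forward orbits there are unchanged. The compact set is forward invariant for the polynomial field, which commutes with the change of sign of $(s,r,\kappa)$. Scaling the nine real coordinates by $\frac14$, with $q_1=s/4$, and using Eq.~\eqref{readout}, we obtain a target. Its symmetry fixes interior points.

We study the orbits in the time of Eq.~\eqref{nine}. Fix all initial values except $\gamma$, with $\kappa,\zeta\ne0$. Constants below may depend on these values. We have
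\[
\varepsilon(t)=\text{const}\cdot\exp(-e^t/\mu(0)),\qquad
\operatorname{Im}\zeta(t)=|\zeta|\sin(\vartheta+\gamma\Theta(t)),
\]
where $\vartheta$ is constant and $\Theta(t)=\int_0^t(\operatorname{Im}\kappa)^2$ grows linearly. The identity
\[
\int_0^\pi\frac{d\phi}{\varepsilon^6+|\zeta|^2\sin^2\phi}=\frac{\pi}{\varepsilon^3\sqrt{\varepsilon^6+|\zeta|^2}}
\]
shows that, for large $t$,
\begin{equation}
\int_0^1|\psi|\,d\gamma=O(\varepsilon(t)).
\label{tail}
\end{equation}
Hence $I(\gamma)=\int_0^\infty\psi\,dt$ converges absolutely for almost every $\gamma$, and $I$ is integrable.

We claim that $I$ is essentially unbounded above and below on every interval. Let $t_j$ be the successive zeros of $\operatorname{Im}\kappa$, and put $\varepsilon_j=\varepsilon(t_j)$. For large $j$, the middle third of the given interval contains a point $\gamma_j$ with $\sin(\vartheta+\gamma_j\Theta(t_j))=0$. We average $I$ over $|\gamma-\gamma_j|\le\varepsilon_j^3/t_j$, and split the time integral into three parts. Since $e^{\pi/2}>4$, we have $\varepsilon(t+\pi/2)=O(\varepsilon(t)^4)$.
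\begin{itemize}
\item For $t\le t_j-\pi/2$, we use $|\psi|\le\varepsilon(t)^{-2}$. This part is $O(t_j\varepsilon_j^{-1/2})$.
\item For $t\ge t_j+\pi/2$, Eq.~\eqref{tail} bounds the double integral by $O(\varepsilon_j^4)$. The average is thus $O(t_j\varepsilon_j)$.
\item For $|t-t_j|<\pi/2$, the sign of $\psi$ is that of $\operatorname{Re}\kappa(t_j)$. When $|t-t_j|\le\varepsilon_j$, we have $\Theta(t)-\Theta(t_j)=O(\varepsilon_j^3)$, and so $\operatorname{Im}\zeta=O(\varepsilon_j^3)$. Also $\varepsilon(t)/\varepsilon_j\to1$ there, because $\varepsilon_je^{t_j}\to0$. This part therefore has absolute value at least a positive constant times $\varepsilon_j^{-1}$.
\end{itemize}
The third part dominates, and its sign alternates with $j$. This proves the claim.

Now $\operatorname{artanh}r(t)$ tends to $\operatorname{artanh}r(0)+I(\gamma)$, and $I$ does not depend on $r(0)$. By Fubini's theorem, this limit exists and is nonzero for almost every initial point. Then $s(t)$ tends to $+1$ or $-1$ according to its sign. By the claim and Fubini's theorem again, both signs have positive measure in every open box.

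These properties pass to $U$, because a $C^1$ submersion is locally a coordinate projection. By Eq.~\eqref{readout}, the limits $s=\pm1$ give the payoffs $(u^*,v^*)$ and $(v^*,u^*)$. \qed

\section{Dependence on forgetting}
We prove Proposition~\ref{robust}. In the proof of Theorem~\ref{main}, choose $J$ with $z_0$ in its interior and $P_J<\min_K\Psi$. For a large constant $A$, consider the compact region
\[
q\in K_0,\qquad z\in Z,\qquad |\delta|\le A\lambda,\qquad -A/\lambda\le\logit w_h\le-L/\lambda ,
\]
where the last condition applies to every entry of $w$. For small $\lambda$, it consists of fully mixed pairs, and $|w|=O(e^{-L/\lambda})$ in it. The free entries have bounded logits. Equation~\eqref{normal} therefore gives $\dot q=f(q)+O(\lambda)$, and we also have $\pe=\bm p_0(q)+O(\lambda)$. We check the four kinds of boundary.

On $\partial K_0$, the field points inward because $f$ does.

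For $\delta$, we have $\delta\cdot\dot\delta\le-4L|\delta|^2+A_2\lambda|\delta|$, with $A_2$ independent of $A$. This is negative at $|\delta|=A\lambda$ when $A$ is large.

For an entry $z_h$, the payoff derivative vanishes on $w=0$. Hence the time derivative of $\logit z_h$ is $-\lambda(\logit z_h-\logit z_0)+O(e^{-L/\lambda})$, which points inward at both ends of $J$.

For an entry $w_h$, the owner's payoff derivative lies in $[-A+1,-4L]$ when $A$ is large and $\lambda$ is small. The time derivative of $\logit w_h$ equals this derivative minus $\lambda\logit w_h$, up to $O(\lambda)$. It is at most $-3L+O(\lambda)$ at the upper end and at least $1-O(\lambda)$ at the lower end. \qed

\end{document}
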